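\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\eps}{\varepsilon}

\title{Transformer Decoders as Exact Bayes Processes:\\
A Pitman--Koopman--Darmois Theorem for Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a decoder-only transformer can satisfy the Bayes joint law.
Take an identifiable analytic model with a continuous positive prior on a
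compact parameter set. We prove that decoders of bounded depth and width
compute the exact posterior at arbitrarily large sample sizes if and only if
the model is a finite-dimensional exponential family. In that case one layer
of uniform attention suffices. The same equivalence holds for the posterior
mean and for the predictive density. The networks may use exact real
arithmetic, arbitrary piecewise smooth local maps, and different weights at
each position and sample size. Their key--value cache grows with the sample,
so the classical theorem on sufficient statistics does not apply. For every
non-exponential model and a generic prior, exactness on $n$ observations with
$L$ layers, attention width $w$ and $T$ reads of the cache requires
$n<2(T+1)(6Lw^3)^L$. For an unknown mixture weight this holds for every
prior. There a matching softmax construction shows that the optimal depth for
the posterior mean is $\Theta(\log n/\log w)$ when $(\log n)^6\le w\le n$.
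\end{abstract}

\noindent\textbf{Area of research:} Transformer Theory, Bayesian Inference,
Sufficiency, Lower Bounds.

\section{Introduction}

Transformers~\cite{vaswani} are now routinely trained to carry out Bayesian
inference in one forward pass~\cite{muller}. Yang~\cite{yang} stated the
condition under which such inference is exact: if the update kernel of the
network satisfies the Bayes joint law, then it is the posterior almost
everywhere, whatever the depth. That paper leaves open when a concrete
architecture can meet the condition. Exponential families are an easy case,
because one attention head can average the sufficient statistic. The question
is whether attention and depth make any other model exactly solvable.

The Pitman--Koopman--Darmois theorem~\cite{darmois,koopman,pitman} does not
decide this. It concerns summaries of fixed dimension, whereas a transformer
keeps a cache entry for every observation and reads the cache differently for
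every query. This freedom has real effects. The Weibull family with unknown
shape $\theta$ is not exponential, because its log-likelihood contains
$\sum_i e^{\theta\log x_i}$. Yet that sum is a softmax denominator with query
$\theta$ and keys $\log x_i$.

We answer the question for decoder-only transformers and regular analytic
models. The answer has three main features.

First, it concerns the architecture itself. Feed-forward maps and attention
kernels may be any piecewise smooth functions, and the residual stream may
have any dimension. The obstruction therefore cannot be removed by larger
MLPs, other activations or other positional encodings.

Second, it is a classification. For every admissible prior, bounded decoders
are exact for exponential families and for no other model
(Theorem~\ref{thm:main}). The proof finds a mixed derivative of order $L+1$
that vanishes for every $L$-layer decoder. It then shows that, outside
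exponential families, the corresponding posterior moment cannot vanish.

Third, it has a quantitative form. For a generic prior, any other model needs
depth $\Omega(\log n/\log\log n)$ at polylogarithmic width, and a chain of
thought of linear length at bounded depth and width
(Theorem~\ref{thm:rate}). A softmax construction for a mixture model shows
that the order of the depth bound is optimal (Theorem~\ref{thm:mixture}).

In short, if a bounded decoder is exactly Bayesian at arbitrarily large sample
sizes, then one layer of averaging can do the same job.

Section~2 defines the models and the networks. Section~3 proves the theorems,
passing from the network level to the model level and then to the
classification. Section~4 records the assumptions and limits, and Section~5
discusses earlier work and open problems.

\section{Mathematical Framework}

\subsection{Statistical Models and Bayesian Inference}

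\begin{definition}[Regular Model]\label{def:model}
A \emph{regular model} consists of the following data.
\begin{itemize}[leftmargin=*]
\item An observation space $\X$, which is a finite disjoint union of connected
open subsets of $\R^d$. The index of the piece may serve as a discrete label.
\item A connected open set $\Omega\subset\R^k$ and a compact set
$\Theta\subset\Omega$ that is the closure of its nonempty interior.
\item A real analytic function $p(z\mid\theta)>0$ on $\X\times\Omega$ such
that the $p(\cdot\mid\theta)$, $\theta\in\Theta$, are pairwise distinct
probability densities.
\end{itemize}
A prior $\pi$ is \emph{admissible} if it has a continuous, strictly positive
probability density on $\Theta$, also written $\pi$.
\end{definition}

Put $\ell_z(\theta)=\log p(z\mid\theta)$. For $x\in\X^n$, the evidence is
\[
Z(x)=\int_\Theta\prod_{i=1}^n p(x_i\mid\theta)\,d\pi(\theta),
\]
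and $\E_x$ denotes posterior expectation. Since $\Theta$ is compact, $Z$ and
the posterior expectations of analytic functions are analytic in $x$. With the
uniform norm, the admissible priors form a Baire space. A property holds for a
\emph{generic} prior if it holds on a countable intersection of dense open
sets.

\begin{definition}[Exponential Family and Score Space]
The model is an \emph{exponential family} if
$\ell_z(\theta)=c(z)+\tau(z)\cdot\eta(\theta)$ with $\tau$ and $\eta$ of finite
dimension. Curved families are included. The \emph{score space} $\mathcal S$
is the complex span of the functions
$\theta\mapsto\partial\ell_z(\theta)/\partial z^c$ on $\Omega$, for $z\in\X$
and $1\le c\le d$.
\end{definition}

\begin{proposition}[Dimension of the Score Space]\label{prop:score}
If the model is not an exponential family, then $\dim\mathcal S=\infty$. If it
is one, then $\tau$ can be taken analytic.
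\end{proposition}

\begin{proof}
The model is an exponential family exactly when $1$ and the $\ell_z$ span a
finite-dimensional space. If $\dim\mathcal S<\infty$, integration along paths
gives $\ell_z-\ell_{z'}\in\mathcal S$ for $z,z'$ in the same piece of $\X$, so
that space is finite-dimensional. The coordinates of $\ell_z$ in a basis of it
are linear combinations of finitely many values $\ell_z(\theta)$, and hence
are analytic in $z$.
\end{proof}

\subsection{Multilayer Decoder Architecture}

A decoder first builds a cache from the observations. Whatever is computed
after the last observation is assigned to a \emph{reader}, which queries that
cache.

\begin{definition}[Decoder]\label{def:decoder}
Let $L,w,T\ge1$. A \emph{smooth decoder of size $(L,w,T)$} computes
$h_i^0=e_i(x_i)$ and then
\begin{align}
h_i^l&=f_i^l\Big(h_i^{l-1},\ \sum_{i'\le i}
 g_{ii'}^l\big(q_i^l(h_i^{l-1}),h_{i'}^{l-1}\big)\Big),
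 &&1\le l\le L-1,\label{eq:cache}\\
r_t&=f_t\Big(r_{t-1},\ \sum_{i\le n}
 g_{ti}\big(q_t(r_{t-1}),h_i^{L-1}\big)\Big),
 &&1\le t\le T.\label{eq:reader}
\end{align}
Here $r_0$ is constant and the output is $r_T$. All maps are $C^\infty$ on
open sets, so the output is defined on an open subset of $\X^n$. The queries
$q$ and the messages $g$ take values in $\R^w$. The states $h$ and $r$ may
have any finite dimension.

A \emph{decoder of size $(L,w,T)$} is a function on $\X^n$ that agrees, at
each point, with some member of a fixed countable family of smooth decoders of
that size.
\end{definition}

\subsection{Softmax Attention}

\begin{proposition}[Standard Transformers Are Decoders]\label{prop:softmax}
Consider a causal softmax transformer with $L$ layers, $H$ heads of dimension
$d_0$, and $m\ge1$ tokens appended or deterministically generated after the
data. Its final output is a decoder of size $(L,H(d_0+1),Lm)$.
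\end{proposition}

\begin{proof}
Fix all discrete decisions, such as ReLU signs, selected keys or experts, and
decoded tokens. There are countably many possibilities, and for each of them
the remaining maps are smooth. A head is the quotient of a sum in $\R^{d_0}$
by a scalar sum. Each summand depends only on the query, the attended state
and the two positions. The division, residual connection, normalization and
MLP are absorbed into $f$. Let $h_i^{L-1}$ retain all earlier states of token
$i$. The reader stores the states of the $m$ further tokens and queries the
cache once per token and layer.
\end{proof}

\subsection{Exact Decoders and the Bayes Joint Law}

\begin{definition}[Exact Readouts]\label{def:exact}
A size $(L,w,T)$ is \emph{exact at $n$} for one of the following readouts if
there is a measurable $F$ with the stated property.
\begin{itemize}[leftmargin=2.4em]
\item[(D)] Each $F(\cdot,\theta)$ is a decoder of that size, and the update
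kernel $u(x,d\theta)=F(x,\theta)\,d\theta$ satisfies the Bayes joint law
\[
Z(x)\,dx\;u(x,d\theta)=\pi(d\theta)\prod_i p(x_i\mid\theta)\,dx .
\]
\item[(M)] $F$ is a decoder of that size, and $F(x)=\E_x\theta$ almost
everywhere.
\item[(P)] Each $F(\cdot,z)$ is a decoder of that size, and
$F(x,z)=\E_x\,p(z\mid\theta)$ almost everywhere.
\end{itemize}
\end{definition}

In (D) and (P), every map of the network may depend on the query point. The
unnormalized posterior density thus has size $(1,1,1)$ in every model. The
whole difficulty in (D) lies in the normalization.

\begin{proposition}[The Joint Law Yields the Evidence]\label{prop:evidence}
If $(L,w,T)$ is exact at $n$ for \textup{(D)}, then $Z$ agrees almost
everywhere with a decoder of size $(L,w,T+1)$.
\end{proposition}

\begin{proof}
By Fubini's theorem there is $\theta_*\in\Theta$ with
$Z(x)F(x,\theta_*)=\pi(\theta_*)\exp\sum_i\ell_{x_i}(\theta_*)$ for almost
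every $x$. Store $\ell_{x_i}(\theta_*)$ in the state of token $i$, collect the
sum with one more query, and divide.
\end{proof}

\subsection{Block Systems and Posterior Tensors}

A \emph{target} is a function $G$ on $\X^n$, together with a weight $\psi_x$
on $\Theta$, of one of the following two kinds:
\begin{equation}\label{eq:targets}
G=Z,\quad\psi_x=1;\qquad\text{or}\qquad
G(x)=\E_x\varphi,\quad\psi_x=b\cdot(\varphi-\E_x\varphi).
\end{equation}
Here $\varphi$ is a real analytic vector-valued function on $\Omega$, and $b$
is any fixed complex vector. Dot products are bilinear. For $v\in(\CC^d)^n$
put
\[
s_x(v)=\sum_i v(i)\cdot\nabla_z\ell_z\big|_{z=x_i}\in\mathcal S .
\]

\begin{definition}[Block System]\label{def:blocks}
A \emph{block system} is a partition of $\{1,\dots,n\}$ into consecutive
intervals $B_0<B_1<\dots<B_L$, with nonzero complex subspaces
$W_j\subset(\CC^d)^{B_j}$. Write $m_{>j}=|B_{j+1}|+\dots+|B_L|$. The system is
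\emph{large for $(L,w,T)$} if
\begin{equation}\label{eq:large}
\dim W_j>3w^3(Lm_{>j}+T)+2^{L-j}\qquad(1\le j\le L).
\end{equation}
The \emph{posterior tensor} of a target is the multilinear form
\[
M_x(v_0,\dots,v_L)=\E_x\Big[\psi_x\prod_{j=0}^L s_x(v_j)\Big],
\qquad v_j\in W_j .
\]
A multilinear form $M$ on these spaces is \emph{degenerate} if
$M(\cdot,v_1,\dots,v_L)=0$ on $W_0$ for some nonzero vectors $v_1,\dots,v_L$.
\end{definition}

\begin{proposition}[Degeneracy Is Algebraic]\label{prop:algebraic}
The degenerate forms are the common zeros of finitely many homogeneous
polynomials. If $M_x$ is nondegenerate at one point, then it is nondegenerate
almost everywhere on the connected component of $\X^n$ containing that point.
\end{proposition}

\begin{proof}
The equations $M(\cdot,v_1,\dots,v_L)=0$ define a Zariski closed subset of the
product of the space of forms with $\prod_{j\ge1}\mathbb P(W_j)$. Projection
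along complex projective spaces preserves Zariski closed
sets~\cite[\S2C]{mumford}. The image is a cone, which proves the first claim.
The second follows because $x\mapsto M_x$ is analytic, and a nonzero analytic
function on a connected open set has a null zero set.
\end{proof}

\section{Core Theorems}

\subsection{Network Level: A Vanishing Mixed Derivative}

Fix a smooth decoder $F$, a point $x$ of its domain, and blocks
$B_0<\dots<B_L$. Regard the reader as block $L+1$. A \emph{site} $\sigma$ is
one of the attention sums in \eqref{eq:cache} or \eqref{eq:reader}. Let
$q_\sigma$ be its query on input $x$. If $\sigma$ belongs to a block after
$B_j$, define the response of $B_j$ by
\[
R_{\sigma,j}(q,y)=\sum_{i\in B_j}g_{\sigma i}\big(q,h_i(y)\big),
\]
where $h_i(y)$ is the state of token $i$ that $\sigma$ reads on input $y$.
Call $v\in(\CC^d)^{B_j}$ \emph{invisible} if, for all such sites,
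\begin{equation}\label{eq:invisible}
D_v\,\partial_q^\alpha R_{\sigma,j}(q_\sigma,x)=0\qquad(|\alpha|\le2).
\end{equation}
The directional derivative $D_v$ acts on $y$ only. Each site contributes
$w\binom{w+2}{2}\le3w^3$ equations. Invisibility therefore consists of at most
$3w^3(Lm_{>j}+T)$ linear conditions on $v$.

We record mixed derivatives in the algebra
$\CC[\eps_0,\dots,\eps_L]/(\eps_0^2,\dots,\eps_L^2)$. A smooth map is evaluated
at a real point plus a nilpotent vector by Taylor's formula. This evaluation
respects composition and commutes with setting any $\eps_j$ to zero. Write
$x^\eps=x+\sum_j\eps_jv_j$.

\begin{theorem}[One Block per Layer]\label{thm:vanishing}
Let $v_j\in(\CC^d)^{B_j}$ be invisible for $1\le j\le L$, and let
$v_0\in(\CC^d)^{B_0}$ be arbitrary. Then
\[
F(x^\eps)=F(x)+\eps_0\dot F,
\]
where $\dot F$ has degree at most $L-1$ in $\eps_1,\dots,\eps_L$.
\end{theorem}

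The idea is that a perturbation of $B_0$ can pick up the factor $\eps_j$ only
by passing through $B_j$, and that entering a new block uses up a layer.

\begin{proof}
Write each quantity computed on $x^\eps$ as $\hat a+\eps_0\dot a$, where
$\hat a$ and $\dot a$ do not involve $\eps_0$. Put $A_j=\CC+\CC\eps_j$ for
$1\le j\le L$, and $A_0=A_{L+1}=\CC$. Statements about vectors are meant
coordinatewise.

\emph{Step 1.} We show by induction along the computation that every state in
block $j'$ has its hatted part in $A_{j'}$, and that every site $\sigma$ in
block $j'$ satisfies
\begin{equation}\label{eq:local}
\sum_i\partial_q^\alpha g_{\sigma i}(\hat q,\hat h_i)\in A_{j'}
\qquad(|\alpha|\le1).
\end{equation}
The claim is clear for the initial states. At the site $\sigma$, induction
gives $\hat q\in A_{j'}$. The terms of \eqref{eq:local} from $B_0$ and from
block $j'$ itself therefore lie in $A_{j'}$. By causality there are no terms
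from later blocks.

Let $1\le j<j'$ and $i\in B_j$. Since $\hat h_i\in A_j$, setting the other
variables to zero shows that $\hat h_i=h_i(x)+\eps_jD_{v_j}h_i(x)$. The terms
from $B_j$ thus add up to
\[
\partial_q^\alpha R_{\sigma,j}(\hat q,x)
+\eps_j\,D_{v_j}\partial_q^\alpha R_{\sigma,j}(\hat q,x).
\]
The vector $\hat q-q_\sigma$ is zero or a multiple of $\eps_{j'}$. Expanding
the second summand at $q_\sigma$ therefore involves only $q$-derivatives of
order at most two, and it vanishes by \eqref{eq:invisible}. This proves
\eqref{eq:local}. Its case $\alpha=0$ shows that the next state has its hatted
part in $A_{j'}$.

\emph{Step 2.} For $1\le j\le L$, let $N_{j,l}$ be the span of the monomials
$\prod_{a\in I}\eps_a$ with $I\subset\{1,\dots,L\}$ and $|I\cup\{j\}|\le l$.
This space is stable under multiplication by $A_j$. Its elements have degree
at most $l$, and it contains all elements of degree at most $l-1$. For
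$i\in B_0$, causality gives $\dot h_i^l\in\CC$. We claim that
\[
\dot h_i^l\in N_{j,l}\qquad(i\in B_j,\ j\ge1).
\]
For $l=0$ we have $\dot h_i^0=0$. At a site of layer $l\ge1$ in block
$j'\ge1$, the coefficient of $\eps_0$ in the attention sum is
\begin{equation}\label{eq:linearized}
\sum_i\partial_hg_{\sigma i}(\hat q,\hat h_i)\,\dot h_i^{l-1}
+\Big(\sum_i\partial_qg_{\sigma i}(\hat q,\hat h_i)\Big)\dot q .
\end{equation}
A term of the first sum with $i\in B_j$, $j\ge1$, lies in the span of
$A_{j'}A_jN_{j,l-1}$. This is contained in $N_{j',l}$ by the three properties
above. A term with $i\in B_0$ lies in $A_{j'}\subset N_{j',l}$. The last term
lies in $N_{j',l-1}$, by \eqref{eq:local} and because
$\dot q\in N_{j',l-1}$. The derivatives of the update map, evaluated at the
hatted values, lie in $A_{j'}$. The claim follows.

For the reader, $\hat q$, the bracket in \eqref{eq:linearized} and the
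derivatives of the update map are all constants. Each term of the first sum
lies in $\CC$ or in some $N_{j,L-1}$. By induction on $t$, each $\dot r_t$ has
degree at most $L-1$. Finally, $\hat r_T=F(x)$ by Step 1.
\end{proof}

\subsection{Semantic Level: Exactness Forces Degeneracy}

\begin{theorem}[Tensor Criterion]\label{thm:criterion}
Fix a target $G$ and a block system that is large for $(L,w,T)$. Suppose that
$M_x$ is nondegenerate at some point of $\X^n$. Then every decoder of size
$(L,w,T)$ differs from $G$ almost everywhere on the component of that point.
\end{theorem}

\begin{proof}
By countability and Proposition~\ref{prop:algebraic}, it suffices to show that
for a smooth decoder $F$, the form $M_x$ is degenerate at almost every point
of $\{F=G\}$. The gradient of a smooth function vanishes almost everywhere on
its zero set, because the remaining zeros form a hypersurface. Iterating this
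fact, $F-G$ vanishes to infinite order at almost every point of $\{F=G\}$. Fix
such a point $x$.

Choose nonzero invisible vectors $v_j\in W_j$ in the order $j=L,\dots,1$,
subject also to
\begin{equation}\label{eq:centered}
\E_x\prod_{a\in I}s_x(v_a)=0
\qquad(\emptyset\ne I\subset\{1,\dots,L\}).
\end{equation}
The sets $I$ with least element $j$ impose $2^{L-j}$ linear conditions on
$v_j$, so \eqref{eq:large} makes the choice possible. Let $v_0\in W_0$.
Theorem~\ref{thm:vanishing} gives $G(x^\eps)=G(x)+\eps_0\dot G$ with
$\deg\dot G\le L-1$.

The blocks are disjoint, so replacing $x$ by $x^\eps$ multiplies the
likelihood by $\Pi=\prod_{j=0}^L(1+\eps_js_x(v_j))$. If $G=Z$, then
$G(x^\eps)=Z(x)\,\E_x\Pi$. Comparing coefficients of $\eps_0\cdots\eps_L$
gives $M_x(v_0,\dots,v_L)=0$.

If $G(x)=\E_x\varphi$, then \eqref{eq:centered} says that
$Z(x^\eps)\equiv Z(x)$ modulo $\eps_0$. Hence
\[
Z(x)\,\E_x[\psi_x\Pi]
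=Z(x^\eps)\;b\cdot\big(G(x^\eps)-G(x)\big)
=\eps_0\,Z(x)\;b\cdot\dot G,
\]
and the same coefficient vanishes. As $v_0$ was arbitrary, $M_x$ is
degenerate.
\end{proof}

\subsection{Model Level: Non-Exponential Models Are Nondegenerate}

It remains to find one data set with a nondegenerate posterior tensor. The
scores need not span a dense subspace of $L^2$, so a nonzero product of scores
can be orthogonal to every score. We avoid this by concentrating the posterior
at a point where some scores behave like the powers of a single linear form.

\begin{lemma}[Powers of a Linear Form]\label{lem:powers}
Suppose $\dim\mathcal S=\infty$. For almost every $\theta_0\in\Omega$ there
are $a\in\CC^k\setminus\{0\}$ and $\chi_1,\chi_2,\ldots\in\mathcal S$ with
\[
\chi_r(\theta)=\big(a\cdot(\theta-\theta_0)\big)^r
+O(|\theta-\theta_0|^{r+1}).
\]
\end{lemma}

\begin{proof}
Let $J_\theta^r$ map $\chi\in\mathcal S$ to its derivatives of order at most
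$r$ at $\theta$. Minors of $J_\theta^r$ are analytic in $\theta$. So for almost
every $\theta_0$, all the maps $J_{\theta_0}^r$ attain their largest rank over
$\Omega$. Fix such a point. Let $P_r$ be the space of degree-$r$ Taylor terms
at $\theta_0$ of those $\chi\in\mathcal S$ that have no terms of lower degree.

We first show that $\partial_cP_r\subset P_{r-1}$ for $r\ge1$ and
$1\le c\le k$. Let $\chi$ give the element $H\in P_r$. Choose a
finite-dimensional space $\mathcal S_0\subset\mathcal S$ containing $\chi$ on
which $J_{\theta_0}^{r-1}$ has the same rank as on $\mathcal S$. The rank of
$J_\theta^{r-1}$ on $\mathcal S_0$ is constant near $\theta_0$. Hence there is
a smooth family $\chi^{(\theta)}\in\mathcal S_0$ with
$\chi^{(\theta_0)}=\chi$ and $J_\theta^{r-1}\chi^{(\theta)}=0$. Differentiate
this identity in the $c$th coordinate of $\theta$. If
$\chi'\in\mathcal S_0$ is the derivative of the family, we obtain
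$J_{\theta_0}^{r-1}(\chi'+\partial_c\chi)=0$. Thus $-\chi'$ gives the element
$\partial_cH$ of $P_{r-1}$.

If some $P_r$ were zero, all later ones would be zero too. By analyticity
$J_{\theta_0}^r$ would then be injective, contradicting
$\dim\mathcal S=\infty$. So every $P_r$ is nonzero.

Let $\mathcal I$ be the homogeneous ideal of polynomials $Q$ such that
$Q(\partial)$ annihilates every $P_r$. By the inclusion just proved, its
degree-$r$ part $\mathcal I_r$ is exactly the annihilator of $P_r$ under the
perfect pairing $(Q,H)\mapsto Q(\partial)H$ of forms of degree $r$. So
$\mathcal I_r$ is a proper subspace for every $r$. The projective
Nullstellensatz gives a common zero $a\ne0$ of $\mathcal I$. For
$Q\in\mathcal I_r$ we have $Q(\partial)(a\cdot\xi)^r=r!\,Q(a)=0$. Therefore
$(a\cdot\xi)^r\in P_r$.
\end{proof}

\begin{lemma}[Concentrating Designs]\label{lem:design}
There are $z_1,\dots,z_k\in\X$ such that $(\ell_{z_1},\dots,\ell_{z_k})$ has
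nonzero Jacobian at an interior point of $\Theta$. Moreover, let
$N\subset\Omega$ be a null set. Some convex combination $f$ of finitely many
$\ell_z$ has a unique maximizer $\theta_0$ on $\Theta$, with
$\theta_0\in\operatorname{int}\Theta\setminus N$ and $\nabla^2f(\theta_0)$
negative definite.
\end{lemma}

\begin{proof}
Let $k'$ be the largest dimension of
$\operatorname{span}_z\nabla_\theta\ell_z(\theta)$ over interior points
$\theta$. Suppose it is attained at $\theta_1$ by $z_1,\dots,z_{k'}$. If
$k'<k$, then near $\theta_1$ every $\ell_z$ is constant along any curve in a
common level set of $\ell_{z_1},\dots,\ell_{z_{k'}}$. This contradicts
identifiability. So $\gamma=(\ell_{z_1},\dots,\ell_{z_k})$ is a coordinate
system on an open ball $U\subset\Theta$ around $\theta_1$.

We claim that some convex combination $f_0$ of the $\ell_z$ satisfies
$f_0<f_0(\theta_1)$ on the compact set $\Theta\setminus U$. Otherwise, separate
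the convex hull of the functions $\ell_z-\ell_z(\theta_1)$ from the open cone
of negative functions in $C(\Theta\setminus U)$. This gives a probability
measure $\nu$ on $\Theta\setminus U$ with
$\int\ell_z\,d\nu\ge\ell_z(\theta_1)$ for all $z$. By Jensen's inequality,
\[
\int p(z\mid\theta)\,d\nu(\theta)\ \ge\ \exp\int\ell_z\,d\nu\ \ge\
p(z\mid\theta_1).
\]
The outer terms are continuous probability densities in $z$, so equality holds
throughout. Then $p(\cdot\mid\theta)=p(\cdot\mid\theta_1)$ for $\theta$ in the
support of $\nu$, which again contradicts identifiability.

For small $\delta$ and $\beta\in(0,\delta)^k$, all maximizers of
$f_\beta=f_0+\beta\cdot\gamma$ lie in $U$. The convex function
$\beta\mapsto\max_\Theta f_\beta$ is differentiable almost everywhere. Where it
is differentiable, its gradient equals $\gamma(\theta)$ for every maximizer
$\theta$, so the maximizer is unique. In the coordinates $\gamma$, the
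maximizer solves $-\nabla f_0=\beta$. Almost every $\beta$ is a regular value
of the smooth map $-\nabla f_0$, by Sard's theorem, and lies outside the image
of the null set $N\cap U$. Take such a $\beta$ and normalize the coefficients
of $f_\beta$.
\end{proof}

\begin{theorem}[Nondegeneracy for Every Prior]\label{thm:every}
Let the model be regular and not an exponential family, and let $\pi$ be
admissible. Let $G=Z$, or let $G(x)=\E_x\varphi$, where $\varphi$ is analytic
and $D\varphi$ is injective at some point. Fix $(L,w,T)$. For all sufficiently
large $n$, there is a component of $\X^n$ on which every decoder of that size
differs from $G$ almost everywhere.
\end{theorem}

\begin{proof}
Take $f$ and $\theta_0$ from Lemma~\ref{lem:design}, avoiding the exceptional
set of Lemma~\ref{lem:powers}. For the second kind of target, also avoid the
null set where $D\varphi$ is not injective. Let $a$ and $\chi_r$ be given by
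Lemma~\ref{lem:powers}. Put $\iota=0$ if $G=Z$. Otherwise put $\iota=1$, and
choose $b$ in \eqref{eq:targets} with $\nabla(b\cdot\varphi)(\theta_0)=a$.

\emph{The data.} Construct the blocks in the order $j=L,\dots,1$. Let $d_j$ be
an integer larger than the right side of \eqref{eq:large}. Each $\chi_r$ is a
combination of the scores of finitely many observations. We may therefore fill
a finite block $B_j$ with observations so that $s_x(v_{j,r})=\chi_r$ for
$1\le r\le d_j$, with vectors $v_{j,r}$ supported on $B_j$. These vectors are
independent because the $\chi_r$ are. Let $W_j$ be their span.

The space $\mathcal S$ is closed under complex conjugation. So we can likewise
place finitely many observations in $B_0$ such that
$s_x(v_{0,r})=\overline{\chi_r}$ for $1\le r\le d_0:=1+d_1+\dots+d_L$. Let
$W_0$ be the span of the $v_{0,r}$. Nothing so far depends on $n$. Write
$f=\sum_z\lambda_z\ell_z$. Extend $B_0$ to reach total length $n$, using
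$n\lambda_z+O(1)$ copies of each $z$ in this sum. The block system is large.

\emph{The limit.} The posterior density is proportional to
$\pi e^{nf+\omega_n}$. The $\omega_n$ are combinations of finitely many fixed
$\ell_z$ with bounded coefficients, so they are uniformly bounded and
equicontinuous on $\Theta$. Also
$f(\theta)-f(\theta_0)\le-c|\theta-\theta_0|^2$ on $\Theta$ for some $c>0$.
Let $\xi$ be a centered Gaussian vector with covariance
$(-\nabla^2f(\theta_0))^{-1}$. Suppose that $\chi$ is analytic and
$\chi=H(\theta-\theta_0)+O(|\theta-\theta_0|^{r+1})$, with $H$ homogeneous of
degree $r$. Rescaling $\theta-\theta_0$ by $\sqrt n$ and using dominated
convergence gives
\[
n^{r/2}\,\E_x\chi\longrightarrow\E H(\xi).
\]
In particular $\sqrt n\,(\E_x\varphi-\varphi(\theta_0))\to0$. With
$\zeta=a\cdot\xi$, it follows that
\begin{equation}\label{eq:limit}
n^{(\iota+r_0+\dots+r_L)/2}\,M_x(v_{0,r_0},\dots,v_{L,r_L})
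\longrightarrow
\E\big[\,\overline\zeta^{\,r_0}\,\zeta^{\iota+r_1+\dots+r_L}\big].
\end{equation}

\emph{Nondegeneracy.} In the limiting form, a nonzero vector of $W_j$, $j\ge1$,
corresponds to a nonzero polynomial $Q_j(\zeta)$ of degree at most $d_j$
without constant term. The product $Q=\zeta^\iota Q_1\cdots Q_L$ is nonzero,
has no constant term, and has degree at most $d_0$. So some vector of $W_0$
corresponds to $\overline{Q(\zeta)}$. On these vectors the form takes the
value $\E|Q(\zeta)|^2>0$. Hence the limiting form is nondegenerate.

Nondegeneracy is an open condition by Proposition~\ref{prop:algebraic}. It is
unaffected by the rescaling of the form and of the basis vectors in
\eqref{eq:limit}. Thus $M_x$ is nondegenerate for all large $n$, and
Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{Multilayer Level: The Classification}

\begin{theorem}[Pitman--Koopman--Darmois Theorem for Decoders]\label{thm:main}
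For a regular model and any admissible prior, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The model is an exponential family.
\item For some $w$, the size $(1,w,1)$ is exact at every $n$ for all three
readouts, using a single head with uniform attention.
\item Some size $(L,w,T)$ is exact at infinitely many $n$ for at least one of
the readouts \textup{(D)}, \textup{(M)}, \textup{(P)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). A uniform head computes $\bar\tau=n^{-1}\sum_i\tau(x_i)$. The
posterior is proportional to $\pi(\theta)e^{n\bar\tau\cdot\eta(\theta)}$, so
each readout is a smooth function of $\bar\tau$. This gives (b), and (b)
implies (c).

Assume (c), and suppose that (a) fails. For (D),
Proposition~\ref{prop:evidence} contradicts Theorem~\ref{thm:every} with
$G=Z$. For (M), use that theorem with $\varphi(\theta)=\theta$.

For (P), fix one exact $F$ for each of the infinitely many $n$. For almost
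every $z$, all of the decoders $F(\cdot,z)$ are exact almost everywhere. The
Jacobian condition in Lemma~\ref{lem:design} is open in $(z_1,\dots,z_k)$, so
it can be met by such points. Put
$\varphi=(p(z_1\mid\cdot),\dots,p(z_k\mid\cdot))$. Running the $k$ decoders in
parallel computes $\E_x\varphi$ almost everywhere with size $(L,kw,T)$. This
again contradicts Theorem~\ref{thm:every}.
\end{proof}

When $\X$ is connected, Theorem~\ref{thm:every} says more. Outside exponential
families, a bounded decoder gets the posterior mean wrong on almost every
sufficiently long data set.

\subsection{Quantitative Level: The Cost of Exactness}

\begin{theorem}[Depth--Width Tradeoff]\label{thm:rate}
Let the model be regular and not an exponential family. For a generic prior,
every size $(L,w,T)$ that is exact at $n$ for one of the three readouts
satisfies
\begin{equation}\label{eq:rate}
n<2(T+1)(6Lw^3)^L .
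\end{equation}
\end{theorem}

\begin{proof}
There are countably many tuples $(n,L,w,T)$ violating \eqref{eq:rate}. It
suffices to exclude each of them on a dense open set of priors.

\emph{Blocks.} Put $K=6Lw^3$ and $T'=T+1$. For $j\ge1$ let
$|B_j|=(K-1)K^{L-j}T'$, so that $m_{>j}+T'=K^{L-j}T'\ge2^{L-j}$. Since
$K-1>3Lw^3+1$, any spaces with $\dim W_j=|B_j|$ give a system that is large
for $(L,w,T')$, and hence also for $(L,w,T)$. With $m=m_{>0}=(K^L-1)T'$, we
have
\begin{equation}\label{eq:prefix}
|B_0|=n-m\ge m+4 .
\end{equation}
By Proposition~\ref{prop:score}, there are a piece $\X_0$ of $\X$ and a
coordinate $c$ such that the functions $s_z=\partial\ell_z/\partial z^c$,
$z\in\X_0$, span an infinite-dimensional space. Let $W_j$ consist of the
vectors on $B_j$ that use only coordinate $c$.

\emph{An atomic prior.} Let the target be $Z$, or $\E_x\varphi$ with $\varphi$
scalar and nonconstant and $b=1$. Choose linearly independent functions
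$s_{z_1},\dots,s_{z_m}$. Then $\det(s_{z_i}(\theta_t))$ is a nonzero analytic
function on $\Omega^m$. Choose $\theta_1,\dots,\theta_m\in\Theta$ where it does
not vanish. For the second target, also require
$\varphi(\theta_1)\ne\varphi(\theta_2)$.

The functions $z\mapsto s_z(\theta_t)$ are now linearly independent on $\X_0$.
So every square minor of the $n\times m$ matrix $(s_{x_i}(\theta_t))$ is a
nonzero analytic function on $\X_0^n$. Fix $x$ at which none of them vanishes.
Let $\pi^*$ put positive mass on each $\theta_t$ and none elsewhere. For the
second target, $\E_x\varphi$ ranges over an interval as the masses vary. In
both cases we can thus arrange that $\psi_x(\theta_t)\ne0$ for all $t$.

For $j\ge1$ and nonzero $v_j\in W_j$, the function $s_x(v_j)$ vanishes at fewer
than $|B_j|$ atoms. Hence $\psi_x\prod_{j\ge1}s_x(v_j)$ is nonzero at some
atom. By \eqref{eq:prefix}, we can choose $v_0$ so that $s_x(v_0)$ is $1$ at
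that atom and $0$ at the others. So $M_x$ is nondegenerate under $\pi^*$.

\emph{Generic priors.} By Proposition~\ref{prop:algebraic}, some homogeneous
polynomial $\Delta$ vanishes on degenerate forms but not on this one. For our
fixed $x$, the number $\Delta(Z(x)^2M_x)$ is a polynomial in the prior
integrals of finitely many continuous functions. The measure $\pi^*$ is a weak
limit of admissible priors, so this number is nonzero at an admissible prior
$\pi'$. Along the segment from any admissible prior to $\pi'$ it is a nonzero
polynomial. It is therefore nonzero on a dense open set of priors. On that
set, Theorem~\ref{thm:criterion} excludes exact computation of the target.

For (D), use $G=Z$ and Proposition~\ref{prop:evidence}. For (M), let $\varphi$
be a coordinate of $\theta$. For (P), take $\varphi=p(z_0\mid\cdot)$
nonconstant. Nondegeneracy at $x$ persists for all $z$ near $z_0$, and an exact
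$F$ would have $F(\cdot,z)$ exact almost everywhere for one of these $z$.
\end{proof}

\begin{corollary}[Depth Dependence]\label{cor:depth}
In the setting of Theorem~\ref{thm:rate}, exactness as $n\to\infty$ requires:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $L=\Omega(\log n/\log\log n)$, if $w$ and $T/L$ are polylogarithmic;
\item $w=\Omega(n^{1/(3L)})$, if $L$ and $T$ are fixed;
\item $T=\Omega(n)$, if $L$ and $w$ are fixed.
\end{enumerate}
\end{corollary}

Each statement is a rearrangement of \eqref{eq:rate}. The last is optimal,
since $dn$ queries let the reader copy the whole sample.

\subsection{Softmax Level: A Matching Construction}

The \emph{mixture model} has $\X=\Omega=(-1,1)$,
$\Theta=[-\frac12,\frac12]$ and $p(z\mid\theta)=(1+\theta z)/2$. It mixes the
two densities $(1\pm z)/2$ with an unknown weight.

\begin{theorem}[Optimal Depth for a Mixture Weight]\label{thm:mixture}
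In the mixture model, the conclusion \eqref{eq:rate} holds for every admissible
prior. For large $n$ and $(\log n)^6\le w\le n$, the least $L$ such that
$(L,w,L)$ is exact at $n$ for \textup{(M)} lies between two positive absolute
constants times $\log n/\log w$. The upper bound is attained by softmax heads
with position-dependent biases.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that \eqref{eq:rate} fails. Use the blocks of the
previous proof, and any $x$ with distinct entries. The weight $\psi_x$ is $1$,
or a nonzero multiple of $\theta-\E_x\theta$; for (P), take $z\ne0$. The score
of $x_i$ is $\theta/(1+\theta x_i)$. Hence
\[
s_x(v_j)=\frac{\theta\,Q_j(\theta)}{\prod_{i\in B_j}(1+\theta x_i)},
\]
and $v_j\mapsto Q_j$ is a bijection onto the polynomials of degree less than
$|B_j|$. The denominators cancel the likelihood, so $M_x(v_0,\dots,v_L)$ is a
positive multiple of
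\[
\int Q_0\,Q\,d\pi,\qquad Q=\psi_x\,\theta^{L+1}Q_1\cdots Q_L .
\]
For nonzero $v_1,\dots,v_L$, the polynomial $Q$ is nonzero and has degree at
most $m+2$. By \eqref{eq:prefix} we may take $Q_0=\overline Q$, which makes the
integral positive. Theorem~\ref{thm:criterion} now excludes exactness, which
proves \eqref{eq:rate}.

For $T=L$ this gives $n<(24Lw^3)^L$. If $L\le w$, then
$L>\log n/\log(24w^4)$. If $L>w$, then $L>\log n$.

\emph{Routing by softmax.} A fixed lower triangular matrix is a difference of
two such matrices with positive entries on and below the diagonal. Each of
these is applied by one scalar softmax head: use the logarithms of its entries
as biases, and multiply the result by the known row sum. Suppose that every
token holds at most $\alpha$ numbers and is to receive at most $\beta$ fixed
affine combinations of numbers held by earlier tokens. Then one layer with
$2\alpha\beta$ heads suffices, and its width is at most $4\alpha\beta$.

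\emph{Layout.} Put $\rho=\lfloor(w/16)^{1/5}\rfloor$ and
$J=\lceil\log_\rho n\rceil$. For large $n$ we have $\rho\ge4$ and
$2\le J<\rho$. Number the tokens backwards, so that token $1$ is last, and set
$x_i=0$ for $i>n$. Let
\[
I_j=(\rho^{j-1},\rho^j],\qquad
P_j(\theta)=\prod_{i\in I_j}(1+\theta x_i).
\]
Fix distinct real nodes $t_0,t_1,\dots$. For $2\le j\le J$, the polynomial
$P_j$ is handled by the tokens of $I_{j-1}$, which all exist and come after
those of $I_j$. Split $I_{j-1}$, in reading order, into $\rho-1\ge j$ groups of
$\rho^{j-2}$ tokens.

\emph{Products.} Pad $P_j$ with factors equal to $1$ until it has $\rho^j$
factors. In layer $l\le j$, divide these factors into consecutive batches of
size $\rho^l$. Group $l$ computes the values of each batch product at
$t_0,\dots,t_{\rho^l}$. There are at most $2\rho^j$ such values, so each token
holds at most $2\rho^2$ of them.

Each value is a product of $\rho$ numbers. For $l=1$ these have the form
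$1+t_cx_i$. For $l>1$ they are values of the previous batch products, which
Lagrange interpolation expresses linearly in the numbers held by group $l-1$.
So a token receives at most $2\rho^3$ numbers, and width $16\rho^5\le w$
suffices. All $j$ are treated in parallel. After $J$ layers, the values
$P_j(t_c)$, $0\le c\le\rho^j$, are held in $I_{j-1}$.

\emph{Integration.} Let $\Lambda_{j,c}$ be the Lagrange basis polynomials for
$t_0,\dots,t_{\rho^j}$. For each of $\varphi=1$ and $\varphi=\theta$, put
\[
\lambda_{j,c}=\int\varphi\,\Lambda_{j,c}\,P_{j+1}\cdots P_J\,d\pi .
\]
The $\lambda_{J,c}$ are constants. Since $\Lambda_{j-1,c'}P_j$ has degree at
most $\rho^j$,
\begin{equation}\label{eq:quadrature}
\lambda_{j-1,c'}=\sum_c\Lambda_{j-1,c'}(t_c)\,P_j(t_c)\,\lambda_{j,c}.
\end{equation}
The token holding $P_j(t_c)$ multiplies it by $\lambda_{j,c}$. One layer then
delivers \eqref{eq:quadrature} to the token holding $P_{j-1}(t_{c'})$. Do this
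for $j=J,\dots,3$. The width needed is $64\rho^4\le w$.

Finally, one reader query of width at most $80\rho^3\le w$ collects the
$\lambda_{1,c}$ and $x_1,\dots,x_\rho$. The reader evaluates
\[
\int\varphi\prod_{i\le n}(1+\theta x_i)\,d\pi
=\sum_c\lambda_{1,c}\prod_{i\le\rho}(1+t_cx_i)
\]
for both choices of $\varphi$ and divides. The depth is
$2J-1=O(\log n/\log w)$.
\end{proof}

\subsection{Unmasked Level: The Role of Causality}

Define \emph{unmasked networks} as in Definition~\ref{def:decoder}, but with
the sum in \eqref{eq:cache} running over all $i'\le n$. In this class the
classification fails, although some standard models remain hard.

\begin{proposition}[Unmasked Attention]\label{prop:unmasked}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the mixture model, an unmasked network of size $(2,2,1)$ computes the
posterior mean for every $n$.
\item Consider logistic regression,
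$p(z,y\mid\theta)=\mu(z)/(1+e^{-y\theta z})$, where $y=\pm1$ and $\mu$ is a
positive analytic density on an open interval. For a generic prior, an
unmasked network with $T\le Ln$ and states of dimension at most $w$ can be
exact at $n$ for \textup{(D)} only if $Lw^4\ge cn$. Here $c>0$ is an absolute
constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take distinct nodes $t_0=0,t_1,\dots,t_n\in\Theta$. Token $i$ collects
$\sum_{i'}\log(1+t_ix_{i'})$ and exponentiates. The polynomial
$\prod_{i'}(1+\theta x_{i'})$ equals $1$ at $t_0$, so it is now known at $n+1$
nodes. Its integrals against $d\pi$ and $\theta\,d\pi$ are fixed linear
combinations of these values. The reader collects both and divides.

(ii) As in Proposition~\ref{prop:evidence}, we obtain a network for $Z$ with
one more query and one more state coordinate. A smooth network of this size
consists of $O(Ln^2)$ maps. Each has $O(w^4)$ Taylor coefficients of orders one
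to three at the point where it is evaluated. By the chain rule, the
$\binom n3$ derivatives of the output in three distinct covariates are fixed
polynomials in these coefficients. If $Lw^4<cn$ with $c$ small, the derivatives
outnumber the coefficients, so they satisfy a nonzero polynomial relation
$\Delta=0$. We may take $\Delta$ homogeneous, because the output can be
rescaled.

Fix a data set with all labels $+1$ and covariates $z_1,\dots,z_n$ that are
linearly independent over $\mathbb Q$. The functions
$\theta,e^{\theta z_1},\dots,e^{\theta z_n}$ are algebraically independent.
Hence so are the scores $s_i=(\log\mu)'(z_i)+\theta/(1+e^{\theta z_i})$. The
third derivatives of $Z$ are the prior integrals of $s_is_{i'}s_{i''}$ times
the likelihood, and these integrands are linearly independent. As $\pi$ ranges
over positive continuous functions, the integrals therefore fill an open set.
By homogeneity, $\Delta$ is nonzero for some admissible prior.

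The segment argument of Theorem~\ref{thm:rate} extends this to a dense open
set of priors. Analyticity extends it to almost all covariates with these
labels. But an exact network has the same derivatives as $Z$ almost
everywhere, as in Theorem~\ref{thm:criterion}, which is a contradiction.
Intersecting over all $n$ and all sizes completes the proof.
\end{proof}

\begin{table}[t]
\centering
\small
\setlength{\tabcolsep}{4pt}
\caption{The Cost of Exact Inference}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Model} & \textbf{Prior} & \textbf{Network} & \textbf{Result}\\
\midrule
Exponential family & every & causal & one layer suffices (\ref{thm:main})\\
Any other regular model & every & causal & no bounded size suffices (\ref{thm:main})\\
Any other regular model & generic & causal & $n<2(T+1)(6Lw^3)^L$ (\ref{thm:rate})\\
Mixture weight & every & causal & depth of order $\log n/\log w$ (\ref{thm:mixture})\\
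Mixture weight & every & unmasked & two layers suffice (\ref{prop:unmasked})\\
Logistic regression & generic & unmasked & $Lw^4\ge cn$ (\ref{prop:unmasked})\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope, Assumptions, and Limitations}

\subsection{What the Theorems Prove}

Whether a bounded decoder can satisfy the Bayes joint law at large sample
sizes is decided by the likelihood alone. The admissible prior plays no role,
and neither does the choice among the three readouts. The negative half covers
Cauchy and logistic location models, the Weibull shape model, logistic
regression and the mixture model. It applies to all weights, and so to the
outcome of any training procedure.

\subsection{Explicit Assumptions}

\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*}.]
\item \textbf{Regular model.} The likelihood is positive, analytic and
identifiable, and each token carries one observation with a continuous part.
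Independent sampling from a finite alphabet, with positive probabilities, is
always an exponential family.
\item \textbf{Admissible prior.} The prior has a continuous positive density on
a compact set.
\item \textbf{Piecewise smooth maps.} Countably many smooth pieces are allowed.
This excludes encoding many real numbers without loss in one.
\item \textbf{Causal attention.} This is used in Theorem~\ref{thm:vanishing}.
By Proposition~\ref{prop:unmasked}, it cannot be dropped while general
attention kernels are allowed.
\end{enumerate}

\subsection{Scope Boundaries}

The results concern exact inference, as the Bayes joint law does. They give no
lower bound on approximation error. They do not cover randomized networks that
only draw a sample from the posterior. For a general model, the classification
is proved for every admissible prior, but the explicit bound \eqref{eq:rate}
only for a generic one.

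\subsection{Softmax Attention Bridge}

By Proposition~\ref{prop:softmax}, the lower bounds apply to ordinary softmax
decoders. The upper bounds use idealized local maps. In
Theorem~\ref{thm:main}(b), the embedding and readout are smooth functions that
a finite MLP will in general only approximate. Theorem~\ref{thm:mixture} uses
position-dependent biases, products and one division. The logarithmic kernel
in Proposition~\ref{prop:unmasked}(i) is not dot-product attention.

\section{Discussion}

\subsection{Summary of Results}

Table~\ref{tab:summary} lists the conclusions. They rest on four steps.
\begin{enumerate}[leftmargin=*]
\item \textbf{A differential identity} (Theorem~\ref{thm:vanishing}). An
$L$-layer decoder has a vanishing mixed derivative of order $L+1$.
\item \textbf{A criterion} (Theorem~\ref{thm:criterion}). One nondegenerate
posterior tensor rules out every decoder of a given size.
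\item \textbf{Nondegeneracy} (Theorems~\ref{thm:every} and~\ref{thm:rate}).
Every regular non-exponential model has such tensors.
\item \textbf{Sharpness} (Theorem~\ref{thm:mixture}). Softmax attention attains
the resulting order of depth for the mixture model.
\end{enumerate}

\subsection{Relationship to Existing Work}

Yang~\cite{yang} derives the posterior from the Bayes joint law and notes that
this implication is uniform in depth. Corollary~\ref{cor:depth} shows that the
possibility of meeting its hypothesis does depend on depth.
Coppola~\cite{coppola} relates exact posteriors of sigmoid transformers to
belief propagation. Kang, Lee and Cheng~\cite{kang} construct transformers
that approximate Gaussian process predictive distributions.
Young~\cite{young} shows that conditional and attentive neural processes
cannot represent Gaussian process posteriors, and gives depth bounds for
approximating them in terms of a condition number. These three papers treat
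particular inference problems, whereas Theorem~\ref{thm:main} classifies the
models.

The classical characterization of exponential
families~\cite{darmois,koopman,pitman} starts from a statistic of fixed
dimension. So does a recent version for order-invariant online
learners~\cite{online}. No such statistic is assumed here; its existence is the
conclusion.

The closest lower bound is that of Chen, Peng and Wu~\cite{chen}. For a
function composition task, they prove that an $L$-layer decoder needs the
product of width and bit precision to exceed $n^{2^{-4L}}$. This is informative
up to depth of order $\log\log n$. We take from them the idea of cutting the
input into blocks of decreasing size and using the fact that early tokens never
see later queries. Our bound remains informative up to depth of order
$\log n/\log\log n$ and allows unlimited precision. The settings differ,
however, and neither theorem implies the other. For real-valued transformers,
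Kozachinskiy~\cite{koz} treats one layer and Dooley et al.~\cite{dooley} treat
many layers. Both use VC dimension, which requires restrictions on the local
maps.

Several of our tools are classical. Mixed second derivatives were used to bound
smooth communication by Abelson~\cite{abelson}, and the case $L=1$ of
Theorem~\ref{thm:vanishing} is an argument of that kind. The closure under
differentiation in Lemma~\ref{lem:powers} is a known property of higher
fundamental forms~\cite{gh}. The products in Theorem~\ref{thm:mixture} follow
the usual product tree~\cite{gg}. Proposition~\ref{prop:unmasked}(ii) uses the
count of Taylor coefficients familiar from work on Hilbert's thirteenth
problem.

\subsection{Open Problems}

\begin{itemize}[leftmargin=*]
\item \textbf{Exceptional priors.} Does Corollary~\ref{cor:depth}(i) hold for
every admissible prior in every regular non-exponential model?
\item \textbf{Unmasked dot-product attention.} Does Theorem~\ref{thm:main}
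hold without the mask if the kernel is restricted to standard softmax
attention?
\item \textbf{Logarithmic depth.} Which models, besides exponential families
and the mixture model, have exact decoders of polylogarithmic size?
\end{itemize}

\section{Conclusion}

For regular models, decoder-only transformers of bounded size can satisfy the
Bayes joint law at arbitrarily large sample sizes precisely when the likelihood
is an exponential family. A growing cache, query-dependent attention and any
fixed number of layers add no further model to those that averaging already
handles. For every other model the network must grow with the sample. Under a
generic prior and at polylogarithmic width, one forward pass then needs depth
of order at least $\log n/\log\log n$, and the mixture model attains this
order.

\end{document}
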